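\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,a4wide}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\YY}{\mathcal Y}
\newcommand{\PP}{\mathcal P}
\newcommand{\KL}{\mathcal K}
\newcommand{\fp}{f_\rho}
\newcommand{\fz}{f_{\mathbf z,\lambda}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\title{Sparse tomography from random angles and the Kakeya problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of an image with a compressible wavelet expansion from $n$ projections at random angles. As is usual in statistical inverse learning, the noise on each projection is centered and has finite energy, but its covariance is otherwise arbitrary. We ask how much of this noise can be aimed at a small set of wavelet coefficients. This is a Kakeya problem, and its solution determines the minimax rate.

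Under a variational source condition of index $r\in(0,\frac12)$, the minimax $\ell^1$ error is of exact order $(\log n/n^3)^{r/(4-2r)}$ for the planar Radon transform, and $(\log n/n^5)^{r/(6-2r)}$ for its boxcar-filtered version. Both rates are attained by $\ell^1$-regularized least squares. The logarithm is forced by images supported on a Besicovitch set. It disappears when the noise is independent of the angle.

As applications, we show that wavelet thresholding recovers bounded images of bounded variation with squared error $n^{-2/5}$, up to a logarithm, against $n^{-1/3}$ under white noise. We also determine the minimax exponent for the X-ray transform in every dimension in which the Kakeya maximal conjecture holds.
\end{abstract}

\section{Introduction}

Computed tomography recovers an image from its projections. In statistical inverse learning the angles are random and each sample is a whole projection:
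\begin{equation}\label{eq:model}
y_i=(A\fp)(\theta_i)+\varepsilon_i,\qquad i=1,\dots,n .
\end{equation}
Here $\fp$ is the sequence of wavelet coefficients of the image, $(A\fp)(\theta)\in\YY=L^2(\RR)$ is the projection at angle $\theta$, possibly filtered, and the pairs $(\theta_i,y_i)$ are independent with law $\rho$. Abhishake, Bubba, Helin and Ratti \cite{ABHR} developed a general theory for the estimator
\begin{equation}\label{eq:est}
\fz\in\operatorname*{arg\,min}_{f\in\ell^1}\Big\{\frac1n\sum_{i=1}^n\norm{(Af)(\theta_i)-y_i}_\YY^2+\lambda\norm f_1\Big\}.
\end{equation}
They applied it to \eqref{eq:model} through the effective dimension of the filtered Radon transform.

Their noise assumption bounds the moments of $\norm{\varepsilon_i}_\YY$. This looks like a technical condition whose only effect is to exclude white noise. In tomography it has a geometric meaning. At each angle the noise has a fixed amount of energy to distribute over the detector, and backprojection spreads each detector cell along a line. To disturb a sparse image, these lines must pass through its few active wavelets from every direction. This leads to the question of this paper: \emph{how much finite-energy noise can be aimed at $s$ wavelet coefficients, and what minimax rate results?}

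Under white noise, the total variance of $s$ coefficients of scale $2^{-j}$ is proportional to $s$. We show that under finite-energy noise it is at most of order $\sqrt{js}$, wherever the coefficients lie. Our contributions are the following.

\begin{enumerate}[(i)]
\item We derive convergence rates for \eqref{eq:est} in the $\ell^1$ norm, the prediction norm and the norms between them, with or without a boxcar filter (Theorem~\ref{thm:upper}).
\item We prove lower bounds that match up to a constant. The rate contains a power of $\log n$ if the noise may depend on the angle, and none otherwise (Theorem~\ref{thm:lower} and Corollary~\ref{cor:main}).
\item We find the minimax exponent in $L^2$ for bounded images of bounded variation (Theorem~\ref{thm:bv}).
\item We extend the exponent to the X-ray transform in $\RR^d$. There the upper bound is conditional on the Kakeya maximal inequality (Theorem~\ref{thm:xray}).
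\end{enumerate}

\subsection{Comparison with Existing Results}

\paragraph{Inverse Learning with Random Angles.}
The closest work is \cite{ABHR}. Its $\ell^1$ rate is $n^{-r/(1+b-br)}$, where the effective dimension exponent is $b=2/3$ for the boxcar filter. Its lower bound assumes $\dim\YY<\infty$ and so does not cover tomography. Our rate is polynomially faster for every $r\in(0,\frac12)$; at $r=\frac14$ the exponent improves from $1/6$ to $5/22$. We also treat two cases for which \cite{ABHR} gives no rate: the unfiltered transform, whose kernel is not Hilbert--Schmidt, and images of bounded variation. Earlier, Bubba, Burger, Helin and Ratti \cite{BBHR} proved upper bounds in Bregman distance for $p$-homogeneous penalties, $1<p\le2$, under finite-energy noise independent of the angle.

\paragraph{Deterministic Sparsity Regularization.}
Our source conditions and weighted norms are those of Miller and Hohage \cite{MH}. Alberti, Felisi, Santacesaria and Trapasso \cite{AFST} showed that about $s$ random angles suffice to recover an $s$-sparse image under bounded deterministic noise. They list the effect of random $\YY$-valued noise on their method as an open question.

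\paragraph{Tomography under White Noise.}
Donoho \cite{Don} introduced wavelet--vaguelette thresholding, which we use in Section~\ref{sec:bv}. At white noise level $n^{-1/2}$, del \'Alamo and Munk \cite{AM} showed that the minimax $L^2$ error for bounded images of bounded variation is $n^{-1/6}$ up to logarithms. Cand\`es and Donoho \cite{CD} used curvelets to reach a squared error of nearly $n^{-2/5}$ for images that are $C^2$ away from $C^2$ edges. Under finite-energy noise, wavelets reach this exponent with no smoothness of the edges.

\paragraph{The Kakeya Problem.}
The geometric tools are classical. We use C\'ordoba's $L^2$ argument \cite{Cor} and a Besicovitch set of logarithmically small area \cite{Kei,Wol}. Placing oscillating functions on the tubes of such a set is Fefferman's idea \cite{Fef}. To our knowledge, these tools have not previously been used to determine a minimax rate of estimation.

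\paragraph{Summary Comparison.}
Table~\ref{tab} lists the rates.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\caption{Rates in $\ell^1$ under a source condition of index $r$.}\label{tab}
\begin{tabular}{llllc}
\hline
Reference & Noise & No filter & Boxcar filter & Sharp\\
\hline
\cite{ABHR} & general & -- & $n^{-3r/(5-2r)}$ & no\\
This work & general & $(\log n/n^3)^{r/(4-2r)}$ & $(\log n/n^5)^{r/(6-2r)}$ & yes\\
This work & independent of $\theta$ & $n^{-3r/(4-2r)}$ & $n^{-5r/(6-2r)}$ & yes\\
\hline
\end{tabular}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:setting} describes the model. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower rates. Section~\ref{sec:ex} gives the two applications, and Section~\ref{sec:disc} discusses what remains open. The appendix contains a sampling inequality.

\paragraph{Notations.}
We write $\norm\cdot$ and $\inner{\cdot,\cdot}$ for the norm and inner product of $\YY$, and $\norm\cdot_p$ for the $\ell^p$ norm. For $\YY$-valued $g$ we set $\norm g_\mu^2=\int\norm{g(\theta)}^2\mu(d\theta)$ and $\norm g_n^2=\frac1n\sum_i\norm{g(\theta_i)}^2$. The symbol $\partial$ is the derivative in the detector variable, and $\KL$ is the Kullback--Leibler divergence. Constants in $\lesssim$ and $\asymp$ may depend on the fixed parameters of the model and on the order of a moment, but not on $n$, $\rho$ or the scale $j$. Throughout, $n$ is sufficiently large.

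\section{Problem Setting and Main Assumptions}\label{sec:setting}

\subsection{General Framework}

Fix $r\in(0,\frac12)$ and put $t=\frac{1-2r}{1-r}\in(0,1)$. Take an orthonormal tensor basis of compactly supported wavelets on $\RR^2$, of class $C^D$ and with $D$ vanishing moments, where $D>5/t$. Let $(\psi_\nu)_{\nu\in\Lambda}$ be the basis functions whose supports meet $\Omega=[-1,1]^2$. Let $\Lambda_j$, $j\ge0$, index those of scale $2^{-j}$, with the scaling functions placed in $\Lambda_0$.

For $\nu\in\Lambda_j$, the function $\psi_\nu$ is supported within distance $O(2^{-j})$ of a point $x_\nu\in2^{-j}\mathbb Z^2$, and each point is used at most four times. The synthesis operator $Sf=\sum f_\nu\psi_\nu$ is an isometry from $\ell^2$ into $L^2(\RR^2)$. All images $Sf$ are supported in a fixed disc $\{|x|\le s_0\}$.

The angle $\theta$ has the uniform law $\mu$ on $[0,2\pi)$. With $\omega_\theta=(\cos\theta,\sin\theta)$, set
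\[
R_\theta u(s)=\int_\RR u(s\omega_\theta+s'\omega_\theta^\perp)\,ds',\qquad (Af)(\theta)=C_\varphi R_\theta Sf .
\]
The filter $C_\varphi$ is either the identity (case $m=0$) or convolution with the boxcar $\varphi=(2\varpi)^{-1}\mathbf 1_{[-\varpi,\varpi]}$ of fixed width (case $m=1$). Our detector is the whole line, whereas \cite{ABHR} uses $(-\sqrt2,\sqrt2)$. Any window containing all the filtered projections gives the same results.

Put $a=m+\frac12$, and $w_\nu=2^{-aj}$ for $\nu\in\Lambda_j$. As in \cite{MH,ABHR}, errors are measured in the scale
\[
\norm f_{(p)}=\Big(\sum_\nu w_\nu^{2p-2}|f_\nu|^p\Big)^{1/p},\qquad 0<p\le2 .
\]
In particular, $\norm f_{(1)}=\norm f_1$.

\subsection{Class of Probability Measures}

We keep the noise and smoothness assumptions of \cite{ABHR}, with fixed constants $M,\Sigma,\varrho>0$.

\begin{assumption}[Finite-energy noise]\label{ass:noise}
Almost surely, $\EE[\varepsilon\mid\theta]=0$ and
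\[
\EE\big[e^{\norm\varepsilon/M}-\norm\varepsilon/M-1\;\big|\;\theta\big]\le\Sigma^2/(2M^2).
\]
\end{assumption}

Any noise that is centered Gaussian given $\theta$ satisfies this if $\EE[\norm\varepsilon^2\mid\theta]$ is at most a small constant. Indeed, Gaussian vectors satisfy $\EE\norm\varepsilon^l\le(l\,\EE\norm\varepsilon^2)^{l/2}$ for $l\ge2$.

\begin{assumption}[Variational source condition]\label{ass:vsc}
We have $\fp\in\ell^1$ and, for all $f\in\ell^1$,
\[
\norm{f-\fp}_1\le\norm f_1-\norm\fp_1+\varrho\,\norm{A(f-\fp)}_\mu^{2r}.
\]
\end{assumption}

\begin{definition}
The class $\PP_r$ consists of the laws $\rho$ of $(\theta,(A\fp)(\theta)+\varepsilon)$ that satisfy both assumptions. The subclass $\PP_r^{\rm ind}$ consists of those for which $\varepsilon$ is independent of $\theta$.
\end{definition}

\subsection{Properties of the Forward Operator}

\begin{definition}
A family $(g_{\nu,\theta})\subset\YY$, measurable in $\theta$, is \emph{localized} if there is a constant $C$ such that, for all $j$, $\nu\in\Lambda_j$ and $\theta$,
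\[
\norm{g_{\nu,\theta}}\le C,\qquad \operatorname{supp}g_{\nu,\theta}\subset\{s:|s-x_\nu\cdot\omega_\theta|\le C2^{-j}\}.
\]
\end{definition}

By scaling, $2^{j(1/2-k)}\partial^kR_\theta\psi_\nu$ is localized for $k=0,1,2$. For $j\ge1$ this also holds with $k=-1$, because $R_\theta\psi_\nu$ has mean zero and hence a compactly supported primitive.

\begin{lemma}\label{lem:A}
\begin{enumerate}[(i)]
\item We have $\norm{Af}_\mu\asymp\norm f_{(2)}$ and $\sup_\theta\norm{(Af)(\theta)}\lesssim\norm f_2$.
\item For $\nu\in\Lambda_j$ we have $C_\varphi R_\theta\psi_\nu=w_\nu B_jg_{\nu,\theta}$, with a localized family and uniformly bounded operators $B_j$ on $\YY$. For $j\ge1$, $g_{\nu,\theta}=2^{aj}\partial^{-m}R_\theta\psi_\nu$.
\item Assumption~\ref{ass:vsc} implies $\norm\fp_1\lesssim1$. It holds whenever $\norm\fp_{(t)}$ is at most a small constant.
\end{enumerate}
\end{lemma}

\begin{proof}
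(i) We first show that
\begin{equation}\label{eq:box}
\norm{C_\varphi g}\asymp\norm g_{H^{-m}(\RR)}\qquad\text{if }\operatorname{supp}g\subset[-s_0,s_0].
\end{equation}
Let $m=1$. The upper bound follows from $|\hat\varphi(z)|\lesssim(1+|z|)^{-1}$. For the lower bound, telescoping gives
\[
g-g(\cdot-2k\varpi)=2\varpi\sum_{l=1}^k(\partial C_\varphi g)(\cdot-(2l-1)\varpi).
\]
Fix $k>s_0/\varpi$. Multiplication by a fixed smooth cutoff removes the second term on the left and is bounded on $H^{-1}$. This proves \eqref{eq:box}.

For $u$ supported in a fixed disc, $\int\norm{R_\theta u}_{H^{-m}}^2d\mu\asymp\norm u_{H^{-a}}^2$ by \cite[Theorem~II.5.1]{Nat}. Moreover, $\norm{Sf}_{H^{-a}}\asymp\norm f_{(2)}$ by the wavelet characterization of Sobolev spaces \cite{Mey}. The second claim is the Cauchy--Schwarz inequality on each line.

(ii) If $m=0$ or $j=0$, take $B_j=I$. Otherwise take $B_jg=(g(\cdot+\varpi)-g(\cdot-\varpi))/(2\varpi)$.

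(iii) The choice $f=0$ gives $\norm\fp_1\lesssim\norm\fp_1^{2r}$. For the second claim, which is a special case of results in \cite{MH}, use
\[
|y|+|x|-|x+y|\le2\min\{|x|,|y|\}\le2|x|^{1-2r}|y|^{2r}.
\]
Summing and applying H\"older's inequality gives
$\norm h_1+\norm\fp_1-\norm{\fp+h}_1\le2\norm\fp_{(t)}^{1-2r}\norm h_{(2)}^{2r}$. Now apply (i).
\end{proof}

\section{Upper Convergence Rates}\label{sec:upper}

We begin with the geometric estimate that takes the place of the effective dimension. In the next two statements, $(g_{\nu,\theta})$ is a localized family and $(\theta,\eta)$ is a random pair with $\theta\sim\mu$, $\eta\in\YY$ and $\EE[\norm\eta^l\mid\theta]\le C_l$ for every $l$. We set
\[
\kappa_j=1\ \text{ if $\eta$ is independent of $\theta$},\qquad \kappa_j=1+j\ \text{ in general}.
\]

\begin{lemma}[Kakeya bound for the variances]\label{lem:kakeya}
Let $v_\nu=\EE\inner{\eta,g_{\nu,\theta}}^2$. For every $\Gamma\subset\Lambda_j$,
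\[
\sum_{\nu\in\Gamma}v_\nu\lesssim\min\big\{2^j,\sqrt{\kappa_j|\Gamma|}\big\}.
\]
\end{lemma}

\begin{proof}
Define a measure on lines by $\mathfrak m(E)=\EE\int\mathbf 1_E(\theta,s)\eta(s)^2ds$. Its first marginal is at most $C_2\mu$. Let $\Pi_{\theta,s}$ be the strip $\{x:|x\cdot\omega_\theta-s|\le C2^{-j}\}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:v}
v_\nu\lesssim\mathfrak m\{(\theta,s):x_\nu\in\Pi_{\theta,s}\}.
\end{equation}
A strip contains $O(2^j)$ of the points $x_\nu$, which gives the first bound.

Two strips have $O(\min\{2^j,|\sin(\theta-\theta')|^{-1}\})$ of these points in common, whatever their offsets. Squaring \eqref{eq:v} and summing, we obtain
\[
\sum_{\nu\in\Lambda_j}v_\nu^2\lesssim\iint\min\{2^j,|\sin(\theta-\theta')|^{-1}\}\,\mu(d\theta)\mu(d\theta')\lesssim1+j .
\]
Cauchy--Schwarz gives the second bound in the general case.

In the independent case, $\mathfrak m=\mu\otimes\mathfrak m_0$ with $\mathfrak m_0(\RR)\le C_2$. For $x\ne0$, the variable $x\cdot\omega_\theta$ has density $P(x,z)=\pi^{-1}(|x|^2-z^2)^{-1/2}\mathbf 1_{|z|<|x|}$. For every $z$, the set $\{x:P(x,z)>y\}$ has area $1/(\pi y^2)$. Hence $\int_EP(x,z)\,dx\lesssim|E|^{1/2}$ for every measurable $E$. Let $E$ be the union of the squares $x_\nu+[0,2^{-j})^2$, $\nu\in\Gamma$. Averaging \eqref{eq:v} over these squares gives
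\[
\sum_{\nu\in\Gamma}v_\nu\lesssim4^j\int\mathfrak m_0(ds)\int_{|z-s|\le C'2^{-j}}\int_EP(x,z)\,dx\,dz\lesssim2^j|E|^{1/2}\le|\Gamma|^{1/2}.\qedhere
\]
\end{proof}

The lemma holds for all $\Gamma$ at once. It therefore controls the noise that survives thresholding.

\begin{proposition}\label{prop:thr}
Let $Z_\nu=\frac1n\sum_{i}\inner{\eta_i,g_{\nu,\theta_i}}-\EE\inner{\eta,g_{\nu,\theta}}$, where the $(\theta_i,\eta_i)$ are independent copies of $(\theta,\eta)$. For $T>0$ and $k\ge1$,
\[
\Big\lVert\sum_{\nu\in\Lambda_j}(|Z_\nu|-T)_+^2\Big\rVert_{L^k(\mathbb P)}\lesssim\min\Big\{\frac{2^j}n,\frac{\kappa_j}{n^2T^2}\Big\}+\frac{4^j}{n^7T^6}.
\]
\end{proposition}

\begin{proof}
Rosenthal's inequality \cite{Ros} bounds the $L^l$ norm of a mean of $n$ independent copies of a centered variable $X$, for $l\ge2$, by a constant times $n^{-1/2}\norm X_{L^2}+n^{1/l-1}\norm X_{L^l}$. Thus $\norm{Z_\nu}_{L^{8k}}\lesssim\sqrt{v_\nu/n}+n^{-7/8}$.

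Let $F(z)=\min\{z^2,z^8/T^6\}$. Then $(|z|-T)_+^2\le F(z)$ and $F(2z)\le2^8F(z)$. Consequently,
\[
\norm{(|Z_\nu|-T)_+^2}_{L^k}\le F(\norm{Z_\nu}_{L^{8k}})\lesssim F(\sqrt{v_\nu/n})+n^{-7}T^{-6}.
\]
We sum this over the $O(4^j)$ indices. By Lemma~\ref{lem:kakeya}, $\sum F(\sqrt{v_\nu/n})\le\sum v_\nu/n\lesssim2^j/n$. By the same lemma, the $i$-th largest $v_\nu$ is $O(\sqrt{\kappa_j/i})$. With $i_0=\kappa_j/(nT^2)^2$, this gives
\[
\sum_{\nu\in\Lambda_j}F(\sqrt{v_\nu/n})\lesssim T^2\sum_{i\ge1}\min\{(i_0/i)^{1/2},(i_0/i)^2\}\le3T^2i_0=\frac{3\kappa_j}{n^2T^2}.\qedhere
\]
\end{proof}

From now on, $(\PP,K_n)$ stands for either $(\PP_r,\log n)$ or $(\PP_r^{\rm ind},1)$. Define
\begin{equation}\label{eq:delta}
\delta_n^2=\Big(\frac{K_n}{n^{2+2a}}\Big)^{\frac1{3+2a-2r}},\qquad \Delta_n(p)=\delta_n^{\,1-(1-2r)(2/p-1)},\qquad N_n=n\delta_n^2 .
\end{equation}
The number $N_n$ is the critical frequency. Up to logarithms it is a positive power of $n$, and it satisfies
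\begin{equation}\label{eq:N}
N_n^{2+2a}\,\delta_n^{2(1-2r)}=K_n .
\end{equation}

\begin{theorem}[Upper rate]\label{thm:upper}
Let $\lambda=\delta_n^{2-2r}$. For all $p\in[1,2]$ and $q\in[1,\infty)$, every measurable choice of minimizer in \eqref{eq:est} satisfies
\[
\sup_{\rho\in\PP}\big(\EE\norm{\fz-\fp}_{(p)}^q\big)^{1/q}\lesssim\Delta_n(p).
\]
\end{theorem}

\begin{proof}
Minimizers exist, because the sublevel sets of the functional are weakly compact in $\ell^2$. Write $\delta=\delta_n$ and $h=\fz-\fp$.

\medskip\noindent{\bf The noise above the penalty level.}
Let $Z_\nu=\frac1n\sum_i\inner{B_j^*\varepsilon_i,g_{\nu,\theta_i}}$, with the objects of Lemma~\ref{lem:A}(ii), and put
\[
\Xi=\sum_\nu\big(|Z_\nu|-\lambda/(4w_\nu)\big)_+^2,\qquad W=\delta+\sqrt\Xi .
\]
By \eqref{eq:N}, $n\lambda^2=K_nN_n^{-1-2a}$. Also $n\lambda\ge N_n\ge1$. Proposition~\ref{prop:thr} gives, for every $k$,
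\begin{equation}\label{eq:Xi}
\norm\Xi_{L^k}\lesssim\sum_{2^j\le N_n}\frac{2^j}n+\sum_{2^j>N_n}\frac{\kappa_j4^{-aj}}{n^2\lambda^2}+\sum_{j\ge0}\frac{2^{(2-6a)j}}{n^7\lambda^6}\lesssim\frac{N_n}n=\delta^2 .
\end{equation}

\noindent{\bf Variational inequality.}
Comparing the functional at $\fz$ and $\fp$, and using Assumption~\ref{ass:vsc}, we get
\[
\norm{Ah}_n^2+\lambda\norm h_1\le2\sum_\nu w_\nu Z_\nu h_\nu+\lambda\varrho\norm{Ah}_\mu^{2r}.
\]
The first term on the right is at most $\frac\lambda2\norm h_1+2\sqrt\Xi\,\norm h_{(2)}$. For the second, note that $\lambda x^{2r}\le\delta^2+\delta x$ for $x\ge0$. Hence
\begin{equation}\label{eq:basic}
\norm{Ah}_n^2+\lambda\norm h_1\lesssim W^2+W\norm h_{(2)} .
\end{equation}

\noindent{\bf The good event.}
Let $\tau_n=(\log n)^2/n$. Let $\mathcal G$ be the event on which $\tau_nW^2\le c\lambda^2$, for a small constant $c$, and on which the inequality of Proposition~\ref{prop:design} holds:
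\begin{equation}\label{eq:design}
\norm h_{(2)}\lesssim\norm{Ah}_n+\sqrt{\tau_n}\,\norm h_1 .
\end{equation}
We have $\tau_n\delta^2/\lambda^2\le(\log n)^2/N_n$. So \eqref{eq:Xi}, Markov's inequality and Proposition~\ref{prop:design} show that $\mathbb P(\mathcal G^c)$ decays faster than every power of $n$.

On $\mathcal G$, insert \eqref{eq:design} into \eqref{eq:basic} and absorb the term $W\sqrt{\tau_n}\norm h_1$ on the left. This gives $\norm{Ah}_n^2+\lambda\norm h_1\lesssim W^2$. Then \eqref{eq:design} gives $\norm h_{(2)}\lesssim W$. By H\"older's inequality,
\[
\norm h_{(p)}^p\le\norm h_1^{2-p}\norm h_{(2)}^{2p-2}\lesssim\lambda^{p-2}W^2=\Delta_n(p)^p\,(W/\delta)^2 .
\]
All moments of $W/\delta$ are bounded by \eqref{eq:Xi}.

On $\mathcal G^c$ we use $\norm h_{(p)}\le\norm h_1\le2\norm\fp_1+(n\lambda)^{-1}\sum_i\norm{\varepsilon_i}^2$. The right side is $O(n)$ in $L^{2q}$, so this event contributes a negligible amount.
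\end{proof}

\section{Lower Convergence Rates and Optimality}\label{sec:lower}

We construct two families of images, each with a noise law that hides it. Once a noise law is fixed, $\rho_f$ denotes the law of $(\theta,(Af)(\theta)+\varepsilon)$. We call $\sigma,\sigma'\in\{\pm1\}^Q$ \emph{separated} if they differ in at least $Q/4$ places.

\subsection{Lower Minimax Bounds}

\begin{lemma}\label{lem:fano}
Let $Q$ be large and let $\Theta\subset\{\pm1\}^Q$ have at least $2^{Q-1}$ elements. Suppose that $n\KL(\rho_{f^\sigma},\rho_{f^{\sigma'}})\le Q/32$ for all $\sigma,\sigma'\in\Theta$, and that separated pairs are at distance at least $\Delta$ in some norm. Then every estimator has expected error at least $\Delta/4$ in that norm for some $\sigma\in\Theta$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, a Hamming ball of radius $Q/4$ has at most $2^Qe^{-Q/8}$ points. So $\Theta$ contains at least $\frac12e^{Q/8}$ pairwise separated points. By Fano's inequality \cite[Chapter~2]{Tsy}, any test between them has maximal error probability at least $1-\frac{Q/32+\log2}{Q/8-\log2}\ge\frac12$. Apply this to the test that selects the point nearest to the estimator.
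\end{proof}

The first family lives on a Besicovitch set. Let $N=2^j$ be large. For $0\le k<N$, write $k/N=\sum_{i=1}^jk_i2^{-i}$ with $k_i\in\{0,1\}$, and define a line of slope $k/N$ by
\[
\ell_k(x)=\sum_{i=1}^jk_i2^{-i}(x-i/j).
\]
On $[0,1]$ we have $|\ell_k|\le1-1/N$. The next estimate is classical \cite{Kei,Wol}.

\begin{lemma}\label{lem:bes}
For each fixed $C$, the $C/N$-neighborhood of the union of the graphs of the $\ell_k$ over $[\frac14,\frac34]$ has area $O(1/j)$.
\end{lemma}

\begin{proof}
Let $1\le l\le j$ and $x\in[\frac{l-1}j,\frac lj]$. The sum of the terms with $i<l$ takes at most $2^{l-1}$ values as $k$ varies. The remaining terms contribute at most $\sum_{i\ge l}2^{-i}(i-l+1)/j=2^{2-l}/j$ in absolute value. Hence the vertical section of the neighborhood at $x$ has length $O(1/j+2^l/N)$. Integrate over $x$.
\end{proof}

\begin{proposition}[Images on a Besicovitch set]\label{prop:bes}
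Put $\Phi(p)=N^{-a}(N^{2+2a}/j)^{1/p-1/2}$. There are a noise law satisfying Assumption~\ref{ass:noise}, a set $\Theta\subset\{\pm1\}^N$ with $|\Theta|\ge2^{N-1}$, and sequences $f^\sigma$ such that, for $\sigma,\sigma'\in\Theta$:
\begin{enumerate}[(i)]
\item $\KL(\rho_{\alpha f^\sigma},\rho_{\alpha f^{\sigma'}})\lesssim\alpha^2N^{-2a}$ for all $\alpha>0$;
\item $\norm{f^\sigma}_{(t)}\lesssim\Phi(t)$;
\item $\norm{f^\sigma-f^{\sigma'}}_{(p)}\gtrsim\Phi(p)$ for $p\in[1,2]$, if $\sigma$ and $\sigma'$ are separated.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix nonzero real functions $\chi\in C_c^\infty(\frac14,\frac34)$ and $\beta_0\in C_c^\infty(-1,1)$. Let $\beta(s)=\beta_0^{(D)}(Ks)$, where the constant $K\ge1$ is chosen below. Define
\[
u_k(x)=\chi(x_1)\,\beta\big(N(x_2-\ell_k(x_1))\big),\qquad U_\sigma=\sum_{k<N}\sigma_ku_k .
\]
The function $u_k$ is supported in the tube $T_k=\{\frac14\le x_1\le\frac34,\ |x_2-\ell_k(x_1)|\le1/N\}\subset\Omega$. Let $f^\sigma$ be the wavelet coefficients of $U_\sigma$, so that $Sf^\sigma=U_\sigma$.

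\medskip\noindent{\bf Each angle sees about one tube.}
Put
\[
G_k(\theta)=C_\varphi R_\theta u_k,\qquad d_k(\theta)=|N\cos\theta+k\sin\theta|,\qquad b_k=(1+d_k)^{-1}.
\]
We claim that
\begin{equation}\label{eq:G}
\norm{G_k(\theta)}\lesssim N^{-a}b_k(\theta)^2,\qquad\sum_kb_k(\theta)^2\lesssim1 .
\end{equation}
If $|\sin\theta|<\frac12$, then $d_k\ge N/3$ for all $k$. Otherwise the numbers $N\cos\theta+k\sin\theta$ are at least $\frac12$ apart. The second bound follows in both cases.

For the first, note that $|\hat u_k(\xi)|=N^{-1}|\hat\chi(\xi_1+k\xi_2/N)|\,|\hat\beta(\xi_2/N)|$. The Fourier slice theorem gives
\[
\norm{G_k(\theta)}^2\lesssim N^{-2a}\int_\RR|z|^{-2m}|\hat\chi(d_kz)|^2\,|\hat\beta(z\sin\theta)|^2dz .
\]
The function $\hat\beta$ decays rapidly and satisfies $|\hat\beta(z)|\lesssim|z|^3$. If $d_k\ge1$, the integral is therefore $O(d_k^{2m-7})=O(d_k^{-4})$. If $d_k<1$, then $|\sin\theta|\ge\frac12$ and the integral is $O(1)$. This proves \eqref{eq:G}.

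\medskip\noindent{\bf The noise.}
Let the $\gamma_k$ be standard normal variables, independent of each other and of $\theta$, and set
\[
\varepsilon=c_1N^a\sum_k\frac{\gamma_k}{b_k(\theta)}\,G_k(\theta).
\]
By \eqref{eq:G}, $\EE[\norm\varepsilon^2\mid\theta]\lesssim c_1^2$. So Assumption~\ref{ass:noise} holds for a small constant $c_1$. Under $\rho_{\alpha f^\sigma}$, the observation is a fixed function of $\theta$ and of the variables $\alpha\sigma_k+c_1N^a\gamma_k/b_k(\theta)$. The data processing inequality bounds the divergence by
\[
2\alpha^2c_1^{-2}N^{-2a}\int\sum_kb_k^2\,d\mu\lesssim\alpha^2N^{-2a}.
\]
This proves (i).

\medskip\noindent{\bf Almost orthogonality.}
Let $\Psi$ be the autocorrelation of $\beta_0^{(D)}$. It is the second derivative of a compactly supported function. For suitable numbers $c_{kl}$ with $c_{kk}=0$,
\[
\int u_ku_l=\frac1{NK}\int\chi(x)^2\,\Psi\big(K(k-l)x+c_{kl}\big)\,dx .
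\]
For $k=l$ the last integral is a positive constant. For $k\ne l$, two integrations by parts bound it by $C(K|k-l|)^{-2}$, with $C$ independent of $K$. Fix $K$ so large that the off-diagonal entries in each row have absolute sum at most half the diagonal entry. Then
\begin{equation}\label{eq:sep}
\norm{f^\sigma-f^{\sigma'}}_2\gtrsim1\qquad\text{for separated }\sigma,\sigma' .
\end{equation}

\noindent{\bf Wavelet coefficients.}
Since $|T_k\cap T_l|\lesssim N^{-1}(1+|k-l|)^{-1}$, we have $\int\sum_k\mathbf 1_{T_k}\lesssim1$ and $\int(\sum_k\mathbf 1_{T_k})^2\lesssim j$. Replacing $\beta$ by $K^{-D}\beta_0(K\cdot)$ in $U_\sigma$ defines a function $V_\sigma$ with $U_\sigma=N^{-D}\partial_{x_2}^DV_\sigma$. Each of $U_\sigma$, $V_\sigma$ and $N^{-D}\nabla^DU_\sigma$ is a sum, with signs $\sigma_k$, of functions bounded by $C\mathbf 1_{T_k}$. By Khintchine's and Markov's inequalities, at least half of the sign vectors satisfy
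\[
\norm{V_\sigma}_{L^2}+N^{-D}\norm{\nabla^DU_\sigma}_{L^2}\lesssim1,\qquad\norm{U_\sigma}_{L^4}^4\lesssim j .
\]
Let $\Theta$ be the set of these vectors, and let $f_i^\sigma$ be the restriction of $f^\sigma$ to $\Lambda_i$. For $\sigma\in\Theta$,
\begin{equation}\label{eq:levels}
\norm{f_i^\sigma}_2\lesssim2^{-D|i-j|},\qquad\norm{f_i^\sigma}_4^4\lesssim j4^{-i},\qquad|\operatorname{supp}f_i^\sigma|\lesssim4^{\max\{i,j\}}/j .
\end{equation}
The first bound follows from the vanishing moments when $i\ge j$, and by moving $\partial_{x_2}^D$ onto the wavelets when $i<j$. The second follows from H\"older's inequality and the bounded overlap of the supports. The third follows from Lemma~\ref{lem:bes}: the tubes are covered by $O(N^2/j)$ dyadic squares of side $1/N$, and each square meets $O(\max\{1,4^{i-j}\})$ supports of level $i$.

By \eqref{eq:levels} and H\"older's inequality,
\[
\norm{f^\sigma}_{(t)}^t\lesssim\sum_{i\ge0}2^{ai(2-2t)}\big(4^{\max\{i,j\}}/j\big)^{1-t/2}\,2^{-Dt|i-j|}\lesssim\Phi(t)^t ,
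\]
because $Dt>5>a(2-2t)+2-t$. This proves (ii).

For (iii), let $h$ be the restriction of $f^\sigma-f^{\sigma'}$ to the levels $|i-j|\le i_1$. For a large constant $i_1$, \eqref{eq:sep} and \eqref{eq:levels} give $\norm h_2\gtrsim1$ and $\norm h_4^4\lesssim j/N^2$. The interpolation inequality $\norm h_2^{4-p}\le\norm h_p^p\norm h_4^{4-2p}$ then gives $\norm h_p\gtrsim(N^2/j)^{1/p-1/2}$. On these levels $w_\nu\asymp N^{-a}$, and (iii) follows.
\end{proof}

The second family is a square block of wavelets. It can be hidden by noise that does not depend on the angle.

\begin{proposition}[Blocks]\label{prop:block}
Let $j$ be large and $1\le L\le2^{j-1}$. Let $\Gamma\subset\Lambda_j$ contain one wavelet for each point of $2^{-j}\{0,\dots,L-1\}^2$. There is a noise, independent of $\theta$ and satisfying Assumption~\ref{ass:noise}, such that
\[
\KL(\rho_f,\rho_{f'})\lesssim L\,4^{-aj}\norm{f-f'}_2^2\qquad\text{for $f,f'$ supported in }\Gamma .
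\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:A}(ii), $(Af)(\theta)=2^{-aj}B_jG_f(\theta)$ with $G_f(\theta)=2^{aj}\partial^{-m}R_\theta Sf$. This function lies in $H_0^1(I)$, for an interval $I$ of length $\asymp L2^{-j}$ that depends on neither $\theta$ nor $f$. The Fourier slice theorem and the wavelet characterization of homogeneous Sobolev norms give
\begin{equation}\label{eq:sob}
\int\norm{\partial^kG_f(\theta)}^2d\mu\asymp4^{aj}\norm{Sf}_{\dot H^{k-a}}^2\lesssim4^{kj}\norm f_2^2,\qquad k=0,1 .
\end{equation}
Let $(E_l)_{l\ge1}$ be the sine basis of $L^2(I)$, and put $s_l^{-2}=L(1+l^2/L^2)$. Then $\sum s_l^2\lesssim1$, so $\varepsilon=c_1B_j\sum_ls_l\gamma_lE_l$ is admissible for a small constant $c_1$. Write $G=G_{f-f'}$. By data processing,
\[
\KL(\rho_f,\rho_{f'})\lesssim4^{-aj}\int\sum_ls_l^{-2}\inner{G,E_l}^2d\mu\lesssim L\,4^{-aj}\int\big(\norm G^2+4^{-j}\norm{\partial G}^2\big)d\mu .
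\]
Now apply \eqref{eq:sob}.
\end{proof}

\begin{theorem}[Lower rate]\label{thm:lower}
For $p\in[1,2]$, with the infimum taken over all estimators,
\[
\inf_{\hat f}\sup_{\rho\in\PP}\EE\norm{\hat f-\fp}_{(p)}\gtrsim\Delta_n(p).
\]
\end{theorem}

\begin{proof}
Choose $N=2^j\asymp N_n$, and let $\alpha=c\,\delta_nN^a$ with a small constant $c$.

For $\PP_r$, use the sequences $\alpha f^\sigma$ of Proposition~\ref{prop:bes}. Since $j\asymp\log n$, \eqref{eq:N} gives $\alpha\Phi(p)\asymp c\,\Delta_n(p)$ for every $p\in(0,2]$. Now $\Delta_n(t)=1$, because $(1-2r)(2/t-1)=1$. So Lemma~\ref{lem:A}(iii) places these laws in $\PP_r$ when $c$ is small. Moreover, $n\KL\lesssim c^2n\delta_n^2\asymp c^2N$. Lemma~\ref{lem:fano} with $Q=N$ gives the claim.

For $\PP_r^{\rm ind}$, use Proposition~\ref{prop:block} with $L=N/2$ and the sequences $\alpha\sigma/L$, $\sigma\in\{\pm1\}^\Gamma$. Their $(p)$-norms, and those of differences of separated pairs, are of order
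\[
\alpha N^{-a}N^{(2+2a)(1/p-1/2)}\asymp c\,\Delta_n(p).
\]
The case $p=t$ again gives membership in the class. Finally, $n\KL\lesssim c^2Nn\delta_n^2\asymp c^2L^2$, and Lemma~\ref{lem:fano} applies with $Q=L^2$.
\end{proof}

\subsection{Optimality of Convergence Rates}

The two theorems match. Since $\Delta_n(1)=\delta_n^{2r}$, we obtain the following.

\begin{corollary}[Minimax optimality]\label{cor:main}
Over each of $\PP_r$ and $\PP_r^{\rm ind}$, the estimator \eqref{eq:est} with $\lambda=\delta_n^{2-2r}$ is minimax optimal up to a constant, for all $p\in[1,2]$ and all moments of the error. In particular,
\[
\inf_{\hat f}\sup_{\rho\in\PP_r}\EE\norm{\hat f-\fp}_1\asymp
\begin{cases}
(\log n/n^3)^{r/(4-2r)}&\text{without a filter},\\[2pt]
(\log n/n^5)^{r/(6-2r)}&\text{with the boxcar filter}.
\end{cases}
\]
Over $\PP_r^{\rm ind}$ the same holds with $\log n$ replaced by $1$.
\end{corollary}

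The second line does not mean that filtering helps, because the class $\PP_r$ itself depends on the filter. The next section compares the two operators on a common class.

\section{Applications}\label{sec:ex}

\subsection{Images of Bounded Variation}\label{sec:bv}

Let $\mathcal B$ be the set of images $u$ supported in $\Omega$ whose supremum norm and total variation on $\RR^2$ are at most a fixed constant. Let $\mathcal R_n$ be the minimax value of $\EE\norm{\hat u-u}_{L^2}^2$ over $u=S\fp\in\mathcal B$ and all noise satisfying Assumption~\ref{ass:noise}. Define $\mathcal R_n^{\rm ind}$ in the same way for noise independent of $\theta$.

\begin{theorem}\label{thm:bv}
We have
\[
\mathcal R_n^{\rm ind}\asymp n^{-\frac2{3+4a}},\qquad n^{-\frac2{3+4a}}\lesssim\mathcal R_n\lesssim\Big(\frac{\log n}{n^2}\Big)^{\frac1{3+4a}} .
\]
The upper bounds are attained by soft thresholding of wavelet coefficients. The exponent is $2/5$ without a filter and $2/9$ with the boxcar filter.
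\end{theorem}

\begin{proof}
Let $f$ be the coefficients of $u\in\mathcal B$, and $f_j$ their restriction to $\Lambda_j$. Poincar\'e's inequality gives $\norm{f_j}_1\lesssim1$, and boundedness gives $\norm{f_j}_\infty\lesssim2^{-j}$. Hence $\norm{f_j}_2^2\lesssim2^{-j}$. Also, the Fourier transform of $u$ is $O((1+|\xi|)^{-1})$.

\medskip\noindent{\bf Unbiased coefficients.}
Let $H$ be the Hilbert transform, so that $H\partial$ has symbol $|z|$. By \eqref{eq:box}, there is a bounded operator $\mathcal W$ on $\YY$ with $\mathcal WC_\varphi g=H(1+\partial)^{-m}g$ for all $g$ supported in $[-s_0,s_0]$. Put
\[
\tilde g_{\nu,\theta}=-\tfrac12\,2^jw_\nu(1-\partial)^mR_\theta\psi_\nu,\qquad g_{\nu,\theta}=2^{-j}\partial\tilde g_{\nu,\theta}.
\]
Both families are localized. Plancherel's formula in polar coordinates reads $f_\nu=\frac12\int\inner{R_\theta u,H\partial R_\theta\psi_\nu}d\mu$. It shows that
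\[
\tilde f_\nu=\frac1{nw_\nu}\sum_{i=1}^n\inner{\mathcal Wy_i,g_{\nu,\theta_i}}
\]
has mean $f_\nu$.

Write $\mathcal WC_\varphi R_\theta u=\zeta_\theta^++\zeta_\theta^-$, splitting the frequencies above and below $2^j$. Then
\[
\inner{\mathcal Wy,g_{\nu,\theta}}=\inner{\mathcal W\varepsilon,g_{\nu,\theta}}+\inner{\zeta_\theta^+,g_{\nu,\theta}}-\inner{2^{-j}\partial\zeta_\theta^-,\tilde g_{\nu,\theta}}.
\]
By the Fourier decay of $u$, both $\zeta_\theta^+$ and $2^{-j}\partial\zeta_\theta^-$ have norm $O(2^{-j/2})$. Apply Proposition~\ref{prop:thr} to each of the three terms with threshold $T/3$. For the last two, rescaling by $2^{j/2}$ replaces $\kappa_j$ by $(1+j)4^{-j}\le1$. With $\kappa_j$ determined by the noise alone, we obtain
\begin{equation}\label{eq:wvd}
\EE\sum_{\nu\in\Lambda_j}\big(w_\nu|\tilde f_\nu-f_\nu|-T\big)_+^2\lesssim\frac{\kappa_j}{n^2T^2}+\frac{4^j}{n^7T^6}.
\end{equation}

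\noindent{\bf Thresholding.}
Choose $2^J\asymp(n^2/K_n)^{1/(3+4a)}$. For $j\le J$, let $\hat f_\nu$ be the soft thresholding of $\tilde f_\nu$ at $t_j=(\kappa_j2^{4aj}/n^2)^{1/3}$. For $j>J$, let $\hat f_\nu=0$. Soft thresholding satisfies
\[
|\hat f_\nu-f_\nu|\le\min\{|f_\nu|,2t_j\}+(|\tilde f_\nu-f_\nu|-t_j)_+ .
\]
The squares of the first terms sum to $O(t_j)$ over $\Lambda_j$. For the second terms, use \eqref{eq:wvd} with $T=2^{-aj}t_j$, noting that $T^3\ge n^{-2}$. This gives
\[
\EE\norm{\hat f-f}_2^2\lesssim\sum_{j\le J}\Big(t_j+\frac{\kappa_j2^{4aj}}{n^2t_j^2}+\frac{4^{(1+a)j}}{n^3}\Big)+2^{-J}\lesssim2^{-J},
\]
which proves both upper bounds.

\medskip\noindent{\bf Lower bound.}
Take $j$ even with $2^j\asymp n^{2/(3+4a)}$, and apply Proposition~\ref{prop:block} with $L=2^{j/2}$. For small $c$, the images with coefficients $c2^{-j}\sigma$, $\sigma\in\{\pm1\}^\Gamma$, belong to $\mathcal B$. They satisfy $n\KL\lesssim c^2n2^{-j(1/2+2a)}\asymp c^2L^2$, and separated pairs have squared distance at least $c^22^{-j}$. Apply Lemma~\ref{lem:fano}.
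\end{proof}

\subsection{The X-ray Transform in Higher Dimensions}

Let $d\ge3$ and $\Omega=[-1,1]^d$, with wavelets of regularity $D>d$. Let $\theta$ be uniform on $S^{d-1}$ and put $(Af)(\theta)(z)=\int Sf(z+s\theta)\,ds$ for $z\in\theta^\perp$. We identify $\theta^\perp$ with $\RR^{d-1}$ measurably, take $\YY=L^2(\RR^{d-1})$ and $a=\frac12$, and define $\PP_r$ as before.

Let $\mathcal M_\varsigma F(\theta)$ be the supremum of the averages of $|F|$ over tubes of length $1$, radius $\varsigma$ and direction $\theta$. The Kakeya maximal conjecture is the statement
\begin{equation}\tag{$\mathrm K_d$}\label{eq:K}
\norm{\mathcal M_\varsigma F}_{L^d(S^{d-1})}\le C_\epsilon\,\varsigma^{-\epsilon}\norm F_{L^d(\RR^d)}\qquad\text{for all }\epsilon>0,\ 0<\varsigma<1 .
\end{equation}
A proof for $d=3$ is announced in the preprint \cite{OAI}. We have not verified it and keep \eqref{eq:K} as a hypothesis.

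\begin{theorem}\label{thm:xray}
The minimax $\ell^1$ risk over $\PP_r$ is at least a constant times $n^{-\frac{r(d+1)}{d+2-2r}}$. If \eqref{eq:K} holds, then for every $\epsilon>0$ the estimator \eqref{eq:est}, with a suitable $\lambda$, attains this rate up to a factor $O(n^\epsilon)$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:A} and Proposition~\ref{prop:design} hold with the same proofs, since \cite[Theorem~II.5.1]{Nat} also covers the X-ray transform. For $0\le\epsilon<1/d$, define $\delta$ and $N=n\delta^2\le n$ by $N^{d+1}\delta^{2(1-2r)}=n^{d\epsilon}$.

\medskip\noindent{\bf Upper bound.}
Let $\epsilon>0$. Inequality \eqref{eq:v} holds with tubes in place of strips, so $\sum_{\Lambda_j}v_\nu\lesssim2^j$. Given $\Gamma\subset\Lambda_j$, let $E$ be the union of the cubes $x_\nu+[0,2^{-j})^d$, $\nu\in\Gamma$. A tube of direction $\theta$ contains $O(2^j\mathcal M_\varsigma\mathbf 1_E(\theta))$ of these points, where $\varsigma\asymp2^{-j}$. Thus \eqref{eq:K} gives $\sum_\Gamma v_\nu\lesssim2^{\epsilon j}|\Gamma|^{1/d}$.

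In the proof of Proposition~\ref{prop:thr}, replace the exponent $8$ by $2d+4$ and take $i_0=(2^{\epsilon j}/(nT^2))^{d/(d-1)}$. The bound becomes
\[
\frac1n\min\Big\{2^j,\Big(\frac{2^{d\epsilon j}}{nT^2}\Big)^{\frac1{d-1}}\Big\}+\frac{2^{dj}}{n\,(nT)^{2d+2}} .
\]
Take $\lambda=\delta^{2-2r}$, so that $n\lambda^2=n^{d\epsilon}N^{-d}$, and $T=\lambda2^{j/2}/4$. Summing over $j$, with the sum split at $2^j=N$, gives $\norm\Xi_{L^k}\lesssim N/n=\delta^2$. The rest of the proof of Theorem~\ref{thm:upper} is unchanged. It gives the $\ell^1$ error $\delta^{2r}=n^{-r(d+1-d\epsilon)/(d+2-2r)}$.

\medskip\noindent{\bf Lower bound.}
Let $\epsilon=0$, $2^j\asymp N$ and $L=2^{j-1}$. In Proposition~\ref{prop:block}, use a block of $L^d$ wavelets and the product sine basis of a cube in $\RR^{d-1}$ whose interior contains the supports of all projections. Take $s_l^{-2}=L^{d-1}(1+|l|^2/L^2)^d$, so that $\sum s_l^2\lesssim1$. Estimate \eqref{eq:sob} holds for derivatives up to order $d$, and gives $\KL(\rho_f,\rho_{f'})\lesssim L^{d-1}2^{-j}\norm{f-f'}_2^2$.

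For the sequences $c\,\delta N^{1/2}L^{-d/2}\sigma$ we get $n\KL\lesssim c^2L^d$. Their $(p)$-norms, and those of differences of separated pairs, are of order $c\,\delta N^{(d+1)(1/p-1/2)}$. This equals $c$ for $p=t$ and $c\,\delta^{2r}$ for $p=1$. Lemmas~\ref{lem:A}(iii) and~\ref{lem:fano} finish the proof.
\end{proof}

\section{Discussion}\label{sec:disc}

\paragraph{Role of the effective dimension.}
A variance bound based on the effective dimension counts all $N^2$ modes below frequency $N$, as though each detector mode carried the full noise energy. Assumption~\ref{ass:noise} makes the $N$ detector modes share that energy, which leaves a total of order $N$. The Kakeya bound then prevents the noise at finer scales from gathering on a few coefficients and passing the threshold. These two effects are the first two sums in \eqref{eq:Xi}.

\paragraph{Role of the noise class.}
The least favorable noise laws are Gaussian given the angle, and the lower bounds hold even if they are known to the estimator. They do depend on $n$. For one fixed noise covariance, faster rates may be possible.

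\paragraph{Extensions.}
We do not know whether the logarithm in Theorem~\ref{thm:bv} is needed for angle-dependent noise, because Proposition~\ref{prop:bes} does not control the supremum norm. Our choice of $\lambda$ uses $r$, and we have not studied adaptation. The Gaussian filter of \cite{ABHR} does not satisfy \eqref{eq:box} and is not covered.

\section{Conclusion}

Under finite-energy noise, the difficulty of sparse tomography is set by how much lines with different directions can overlap. In the plane this gives the exact minimax rate, including its logarithm, and $\ell^1$-regularization with ordinary wavelets attains it.

\appendix
\section{A Sampling Inequality}

\begin{proposition}\label{prop:design}
Let $\tau_n=(\log n)^2/n$. Outside an event whose probability decays faster than every power of $n$,
\[
\norm h_{(2)}\lesssim\norm{Ah}_n+\sqrt{\tau_n}\,\norm h_1\qquad\text{for all }h\in\ell^1 .
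\]
\end{proposition}

\begin{proof}
Let $V$ be the space of sequences supported on the levels $2^j\le n$. Its dimension is polynomial in $n$. Let $G_i$ be the matrix of the quadratic form $h\mapsto\norm{(Ah)(\theta_i)}^2+\tau_n\norm h_2^2$ on $V$, and let $G=\EE G_i$. The matrices $G^{-1/2}G_iG^{-1/2}$ are independent and positive, have mean $I$, and have norm at most $C/\tau_n$ by Lemma~\ref{lem:A}(i).

By the matrix Chernoff bound \cite[Theorem~1.1]{Tro}, their average has smallest eigenvalue at least $\frac12$, except with probability at most $\dim V\cdot e^{-n\tau_n/(8C)}$. On that event,
\[
\norm{Ah'}_\mu^2\le2\norm{Ah'}_n^2+\tau_n\norm{h'}_2^2\qquad\text{for all }h'\in V .
\]
For general $h$, write $h=h'+h''$, where $h'$ is the restriction to the levels of $V$. By Lemma~\ref{lem:A}(ii), $\sup_\theta\norm{(Ah'')(\theta)}\lesssim n^{-1/2}\norm h_1$. The triangle inequality and Lemma~\ref{lem:A}(i) give the claim.
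\end{proof}

\end{document}
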